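\documentclass[runningheads]{llncs}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\df}{\textit}
\newcommand{\no}{\overline}
\newcommand{\Om}{\mathrm{\Omega}}
\newcommand{\Th}{\mathrm{\Theta}}
\newcommand{\cT}{\mathsf{T}}
\newcommand{\cO}{\mathsf{O}}
\newcommand{\cE}{\mathsf{E}}
\newcommand{\cD}{\mathsf{D}}
\spnewtheorem*{corollary*}{Corollary}{\upshape\bfseries}{\itshape}

\begin{document}

\title{Test Exponents of Read-Once Functions\\
over Finite Extensions of the Elementary Basis:\\
A Formula in the Unate Case\\ and Fractional Values Beyond It}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Test Exponents of Read-Once Functions}
\institute{}
\maketitle

\begin{abstract}
Let $B$ be a finite Boolean basis that contains conjunction, disjunction and
negation and is closed under substitution of constants. Let $T_B(n)$ be the
number of input vectors needed, in the worst case, to tell a read-once
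function over $B$ with $n$ relevant variables from all other read-once
functions over $B$ of these variables. We determine the exponent of $T_B(n)$
for every such basis of unate functions: $T_B(n)$ lies between $\Om(n^k)$ and
$O(n^k\log n)$, where the integer $k$ is read off from one explicit sequence
of gates. For every $k$, some unate basis needs the logarithm. Without
unateness, the exponent need not be an integer: for all integers $0<p<q$ and
$k\ge 104q$, we construct a finite basis with $T_B(n)=\Th(n^{k+p/q})$.

\keywords{read-once Boolean function, checking test, Shannon function,
teaching dimension, unate function, modular decomposition}
\end{abstract}

\section{Introduction}

In this paper a \df{basis} is a finite set $B$ of Boolean functions that
contains $0,1,\land,\lor,\neg$ and is closed under taking \df{projections},
that is, under substituting constants for variables. A function is
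\df{read-once} over $B$ if some formula over $B$ computes it without repeating
a variable. Suppose that such a function $f$ depends on all of its $n$
variables. An \df{alternative} to $f$ is any other read-once function over $B$
of these variables, some of which may be irrelevant to it. A \df{checking
test} for $f$ is a set of vectors on which no alternative coincides with $f$.
The \df{Shannon function} $T_B(n)$ is the size of a smallest checking test for
the worst $f$.

Chistikov~\cite{ch12} proved that $T_B(n)=O(n^l)$, where $l$ is the largest
arity in $B$. This is the right order when $B$ contains all functions of $l$
variables. We ask what governs the growth of $T_B(n)$ for other bases, and
obtain two results.

The first determines the exponent for all \df{unate} bases, those in which
every function becomes monotone after some of its inputs are negated. Put
\begin{equation}\label{eq:G}
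 G_k=(a_1\lor r_1)\land\dots\land(a_k\lor r_k)\land(r_1\lor\dots\lor r_k).
\end{equation}
Let $\kappa(B)$ be the largest $k\ge2$ such that $B$ contains $G_k$, up to
renaming variables and negating inputs and the output. If there is no such
$k$, put $\kappa(B)=1$. Theorem~\ref{t:unate} says that for every unate basis
\[
 T_B(n)=\Om\bigl(n^{\kappa(B)}\bigr)\qquad\text{and}\qquad
 T_B(n)=O\bigl(n^{\kappa(B)}\log n\bigr),
\]
and that for each value of $\kappa$ some unate basis attains the upper bound.
For example, threshold gates of any fixed arity $l$ admit tests of size
$O(n\log n)$, and the basis of all unate gates of arity at most $l$ has
exponent $\lfloor l/2\rfloor$.

The second result shows that no integer-valued invariant can play the role of
$\kappa$ for arbitrary bases. By Theorem~\ref{t:frac}, for all integers
$0<p<q$ and $k\ge104q$ there is a basis, generated by a single gate together
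with $\land,\lor,\neg$, for which
\[
 T_B(n)=\Th\bigl(n^{k+p/q}\bigr).
\]
Thus every rational number in $(0,1)$ is the fractional part of a test
exponent. To our knowledge, these are the first bases whose Shannon function
is shown to have a non-integer exponent.

Both upper bounds come from one method. We look at the lowest gate of an
alternative that does not fit the decomposition of $f$, and refute that gate
with two vectors. This replaces the unknown formula by an object with a
bounded number of parts.

\section{Background and Related Work}

Checking tests for read-once functions were introduced by
Voronenko~\cite{v02}, who found that the Shannon function of the basis of all
binary functions is quadratic. For the basis of all $l$-variable functions he
proved the lower bound $\Om(n^l)$ and proposed tests made of relevance
hypercubes~\cite{v07}. Their correctness for every $l$ is the theorem
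of~\cite{ch12}. The case where the target is a disjunction is studied for
other bases in~\cite{v08}.

For the elementary basis $\{0,1,\land,\lor,\neg\}$ the Shannon function is
linear~\cite{v05,ch11}. Kaftan~\cite{kaf} showed that it stays linear when the
majority of three is added. Voronenko and Kaftan~\cite{vk21} state the bound
$3n-2$ for the extension by the weakly read-multiple unate functions. We do
not use that bound, and note a limit on its scope: $G_2$ is itself a minimal
unate function that is not read-once over the elementary basis, and under our
definitions every basis containing $G_2$ has $T_B(n)=\Om(n^2)$.

In learning theory, a checking test is a teaching set in the sense of Goldman
and Kearns~\cite{gk}. Bshouty, Hancock and Hellerstein~\cite{bhh} learn
read-once formulas over gates of arity $l$ with $O(n^{l+2})$ membership
queries and $n$ equivalence queries. Their bound, like that of~\cite{ch12},
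depends on the basis only through its arity.

We borrow three tools. One is the decomposition theory of Ashenhurst and
Kuznetsov~\cite{ash,kuz}. Another is the existence of covering arrays of
logarithmic size~\cite{ks}. Finally, Lemma~\ref{l:sim} is a version, for
modules in place of variables, of the relevance hypercubes
of~\cite{v07,ch12} and the justifying assignments of~\cite{bhh}.

\section{Basic Definitions}

Constants in asymptotic notation depend only on the basis. We write
$\langle H\rangle$ for the smallest basis containing a function $H$.
Functions are \df{similar} if they differ only by irrelevant variables,
renaming of variables, and negations of inputs and the output.

Let $f$ depend on all its variables. A nonempty set $S$ of variables is a
\df{module} of $f$ if $f$ depends on these variables only through the value of
one Boolean function $s$ of them. This \df{inner function} $s$ is unique up to
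negation. If $S_1,\dots,S_p$ are disjoint modules with inner functions
$s_1,\dots,s_p$, then
\[
 f=F(s_1,\dots,s_p,\gamma),
\]
where $\gamma$ stands for the remaining variables. We call $F$ the
\df{quotient} and an assignment to $\gamma$ a \df{context}. A function of at
least three variables is \df{prime} if it depends on all of them and its only
modules are the singletons and the set of all variables. A \df{binary}
function has two variables and depends on both.

A \df{gate of $B$} is a binary or prime function similar to a member of $B$.
Since $B$ is closed under projections, every nonconstant read-once function
over $B$ has a read-once formula made of negations and gates of $B$.

Take such a formula for $f$. Express its binary gates through $\lor$ and
$\oplus$, and regard negations as marks on edges and on the output. Merge each
$\oplus$-node into its parent if the parent is an $\oplus$-node. Merge each
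$\lor$-node into its parent if the parent is an $\lor$-node and the edge is
not negated. The result is the \df{tree} of $f$. We identify a node with the
set of leaves below it. The \df{value} of a node is the value received by its
parent, and the value of the root is $f$.

\begin{proposition}[\cite{ash,kuz}; see also \cite{mr}]\label{p:tree}
The tree of $f$ is unique up to reordering children and moving negations into
or across prime nodes and $\oplus$-nodes. The modules of $f$ are exactly the
nodes and the nonempty unions of children of one $\lor$-node or $\oplus$-node.
\end{proposition}

In particular, a module that meets a node either contains it or is contained
in it. If $f$ is monotone, it has a formula of monotone gates without
negations. We may then draw its tree with $\land$-nodes, $\lor$-nodes and
monotone prime nodes, and no negations. The description of modules is the
same, with $\land$ in place of $\oplus$.

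\section{The Witness Method}

Fix a basis $B$ and a read-once function $f$ over $B$ that depends on all of
its $n$ variables. A \df{candidate} consists of a gate $h$ of $B$, of some
arity $p$, and disjoint modules $S_1,\dots,S_p$ of $f$ with inner functions
$s=(s_1,\dots,s_p)$. We always write $S=S_1\cup\dots\cup S_p$.

A \df{witness} for a candidate is a pair of vectors $\alpha,\beta$ that agree
outside $S$ and satisfy
\[
 h(s(\alpha))=h(s(\beta)),\qquad f(\alpha)\ne f(\beta).
\]
A candidate that has a witness is \df{false}. If it has none, then $h(s)$ is
an inner function of $f$.

When $f$, $h$ and all $s_i$ are monotone, we call the candidate \df{monotone}.
An \df{ordered witness} for it is a pair $\alpha,\beta$ such that
$\alpha\le\beta$ outside $S$ and
\[
 h(s(\alpha))\le h(s(\beta)),\qquad f(\alpha)=1,\qquad f(\beta)=0.
\]
Finally, a \df{sensitive pair} for a variable is a pair of vectors that differ
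only in this variable and give different values to $f$.

\begin{lemma}\label{l:wit}
Let $M$ contain a sensitive pair for every variable. Then $M$ is a checking
test for $f$ in each of the following cases:
\begin{enumerate}
\item[\textup{(a)}] $M$ contains a witness for every false candidate;
\item[\textup{(b)}] $B$ is unate, $f$ is monotone, and $M$ contains an ordered
witness for every false monotone candidate.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $g$ be read-once over $B$ and agree with $f$ on $M$. Then $g$ depends on
all variables. Write $g$ as a read-once formula of negations and gates of $B$.
In case~(b), $g$ is unate and the sensitive pairs force it to be monotone, so
we use monotone gates and no negations.

We show by induction that every subformula computes an inner function of $f$.
This is clear for variables and negations. If it holds for the inputs $s$ of a
gate $h$, then they form a candidate with $h$. On a witness we would have
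$g(\alpha)=g(\beta)$, and on an ordered witness in case~(b) we would have
$g(\alpha)\le g(\beta)$. Neither is possible for a pair in $M$. So the
candidate is not false, and $h(s)$ is an inner function.

For the whole formula this gives $g=f$ or $g=\no f$. As $M$ is nonempty,
$g=f$. \qed
\end{proof}

The next lemma lets a test control a bounded number of unknown modules. For
each node of the tree of $f$, fix two \df{standard} assignments to its leaves,
giving it the values $0$ and $1$.

\begin{lemma}\label{l:sim}
For each fixed $t$ there is a set $M_t$ of $O(n^{2t+1})$ vectors with the
following property. Let $S_1,\dots,S_p$ be disjoint modules such that either
$p\le t$, or all but at most $t$ of them are children of one prime node. Let
$s$ be their inner functions and $F$ the quotient. For every context $\gamma$
there is a context $\gamma'$ such that $F(\cdot,\gamma')=F(\cdot,\gamma)$ and,
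for each $u\in\{0,1\}^p$, the set $M_t$ contains an extension of $\gamma'$ on
which $s=u$.
\end{lemma}

\begin{proof}
If $S_i$ is a node, let this node \df{represent} it. Otherwise $S_i$ consists
of several, but not all, children of an $\lor$- or $\oplus$-node. Call that
node \df{split}, and let one of these children represent $S_i$. A child of a
split node is \df{idle} if it is disjoint from $S$.

Idle children influence their parent only through their disjunction or their
parity. So, without changing $F(\cdot,\gamma)$, we may assume that $\gamma$
gives the standard $0$-assignment to all idle children, with at most one
exception per split node. Mark the representatives and the exceptions. Let
$\pi$ give the standard $0$-assignment to every child of a split node that has
no mark in its subtree. Such a child either is idle or is a part of some $S_i$
other than the representative. Hence $\pi$ is consistent with $\gamma$ and
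assigns all of $S$ outside the representatives. It also makes each $s_i$ equal
to the value of its representative, up to negation.

The list of representatives and the assignment $\pi$ are determined by at most
$2t+1$ nodes and $O(1)$ bits, since prime nodes have bounded arity. Consider
each list and each $\pi$ that arise in this way, and each Boolean function
$\psi$ of the values of the representatives. If possible, choose one extension
of $\pi$ to all variables outside the representatives that turns $f$ into
$\psi$. Put into $M_t$ all its completions by standard assignments to the
representatives.

For the given modules and context, $\gamma\cup\pi$ is such an extension for
some $\psi$. The extension chosen for the same $\psi$, restricted to the
complement of $S$, is the required $\gamma'$. \qed
\end{proof}

We refer to an application of Lemma~\ref{l:sim} as \df{simulating} the modules
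$S_1,\dots,S_p$.

\section{Auxiliary Lemmas: Unate Bases}\label{s:unate}

In this section $B$ is unate, $l$ is its largest arity, and $k=\kappa(B)$. The
function $f$ is monotone and its tree is drawn without negations. We identify
a vector with its set of ones.

\subsubsection*{Minterms.}
A \df{minterm} is a minimal true vector. A \df{choice} at an internal node is
a minterm of its label, viewed as a set of children. Thus a choice consists of
all children at an $\land$-node and of one child at an $\lor$-node. Start at
the root and, at every node reached, make a choice and pass to the chosen
children. The leaves reached form a minterm of $f$, and every minterm $x$
arises in this way. A node is \df{visited} by $x$ exactly when it meets $x$.
Likewise, a monotone inner function equals $1$ on $x$ exactly when its module
meets $x$.

For $w\in x$, follow the path from the root to $w$. Let $x[w]$ be the union of
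all children that $x$ chooses at nodes of this path and that are not on the
path themselves. Then
\[
 x\setminus\{w\}\subseteq x[w],\qquad f(x[w])=0.
\]
The second statement holds because every internal node on the path receives a
minterm of its label with one element removed.

\subsubsection*{The test.}
Order the children of each $\lor$-node. Call the first $l+1$ of them
\df{early} and any others \df{late}. A \df{row} $\rho$ specifies an early
child at each $\lor$-node and a linear order of the choices at each prime
node.

Given a row $\rho$ and a set $A$ of leaves, called \df{anchors}, define a
minterm $x(\rho,A)$ as follows. At an $\lor$-node, choose the first child
meeting $A$, or the child given by $\rho$ if no child meets $A$. At a prime
node, take the first choice in the order $\rho$ that includes all children
meeting $A$, or an arbitrary choice if there is no such choice.

Each node has $O(1)$ possible entries in a row. A random row therefore
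satisfies given prescriptions at $4(l+k)+2$ or fewer nodes with probability
$\Om(1)$. There are polynomially many such sets of prescriptions. By the union
bound, there is a family of $O(\log n)$ rows in which each set is satisfied by
some row. Fix such a family. Let $M(f)$ consist of the vectors
\[
 x(\rho,A)\quad(|A|\le k)\qquad\text{and}\qquad x(\rho,\{w\})[w]
\]
for all rows $\rho$ of the family and all leaves $w$. Its size is
$O(n^k\log n)$.

Let $f^*(x)=\no{f(\no x)}$ be the dual function. Its tree is obtained by
dualizing the labels, and a monotone candidate $(h,s)$ for $f$ gives a
monotone candidate $(h^*,s^*)$ for $f^*$. If $(\alpha,\beta)$ is an ordered
witness for the latter, then $(\no\beta,\no\alpha)$ is one for the former. Put
\[
 M=M(f)\cup\{\no x: x\in M(f^*)\}.
\]

\subsubsection*{Bad nodes.}
Fix a monotone candidate. The \df{top} of $S_i$ is the lowest node containing
$S_i$. An $\lor$-node is \df{blocked} if it is the top of some $S_i$ that
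contains one of its early children. It is a \df{bad node} of a minterm $x$ if
it is blocked, $x$ visits it, and $x$ chooses a late child there. A set
$A\subseteq x$ \df{secures} $x$ if $|A|\le k$ and $A$ meets every bad node
of $x$.

\begin{lemma}\label{l:real}
Suppose that $M(f)$ contains no ordered witness for the candidate. Let $x$ be
a minterm with $h(s(x))=0$, and let $A$ secure $x$. Then there is a minterm
$x'\supseteq A$ that is disjoint from $S$ and chooses late children only at
nodes meeting $A$. In particular, $A\cap S=\emptyset$.
\end{lemma}

\begin{proof}
The \df{key nodes} are the root, the tops, the anchors, and their pairwise
least common ancestors. There are at most $2(l+k)+1$ of them. The
\df{skeleton} consists of the key nodes and their ancestors. A skeleton node
that is not key has exactly one child in the skeleton. These nodes therefore
form paths, called \df{segments}, with at most one directly above each key
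node. Take a row $\rho$ of the family satisfying the following prescriptions.
\begin{enumerate}
\item[(i)] At a prime key node visited by $x$, the choice of $x$ comes first.
At a key $\lor$-node where $x$ chooses an early child, $\rho$ gives that
child.
\item[(ii)] At a key $\lor$-node that is disjoint from $A$ and where $x$
chooses a late child, $\rho$ gives an early child with no top in its subtree.
Such a child exists because there are at most $l$ tops, and it lies outside
the skeleton. The node itself is not blocked, since $A$ secures $x$.
\item[(iii)] At the highest node of a segment that is not an $\land$-node, if
there is one, the choice given or ranked first by $\rho$ omits the skeleton
child. This is possible at a prime node, since a monotone function with one
variable in all its minterms is not prime.
\end{enumerate}
Put $x'=x(\rho,A)$. At a node meeting $A$, the choice of $x$ includes all
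children meeting $A$. Hence so does the choice of $x'$, and $A\subseteq x'$.
Late children are chosen by $x'$ only at nodes meeting $A$. At a key node
visited by both minterms their choices coincide, unless (ii) applies.

We claim that $x$ visits every key node $v$ visited by $x'$. This is clear if
$v$ is the root or meets $A$. Otherwise let $u$ be the nearest key node above
$v$. By induction, $x$ visits $u$. Since $x'$ passes from $u$ to a skeleton
child, (ii) does not apply at $u$, and $x$ passes to the same child. The
segment between $u$ and $v$ is disjoint from $A$ and is traversed by $x'$. By
(iii) it contains only $\land$-nodes, so $x$ reaches $v$ as well.

Next we show that $s(x')\le s(x)$. Suppose that $x'$ meets $S_i$. Both
minterms visit the top $v$ of $S_i$. If $S_i=v$, then $x$ meets $S_i$.
Otherwise $x'$ chooses at $v$ a child contained in $S_i$. Prescription (ii)
cannot apply, because that child would be early and $v$ would be blocked. So
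$x$ chooses this child too. This proves $s(x')\le s(x)$, whence $h(s(x'))=0$.

Finally, suppose that $w\in x'\cap S_i$, and put $x''=x(\rho,\{w\})$. The
minterms $x'$ and $x''$ make the same choices on the path from the root to the
top of $S_i$, inclusive. For $\land$- and $\lor$-nodes this is immediate. At a
prime key node both take the first choice. At any other prime node of the
path, both take the first choice that contains its only skeleton child.
Therefore $x'\setminus S_i\subseteq x''[w]$, and $(x',x''[w])$ is an ordered
witness in $M(f)$. This contradiction shows that $x'\cap S=\emptyset$. \qed
\end{proof}

\begin{lemma}\label{l:dual}
Suppose that $M$ contains no ordered witness for the candidate. Let $x$ be a
minterm, and let $w\in x$ lie below a blocked node $v$. Then $h(s(x[w]))=0$.
\end{lemma}

\begin{proof}
We build a minterm $y$ of $f^*$. At each node on the path to $w$, remove the
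child on the path from the choice of $x$. Extend the rest to a maximal false
input of the label, and choose the complement of this input. It is a minterm
of the dual label, and it meets the choice of $x$ exactly in the child on the
path. Off the path, make any choices that avoid late children.

Then $y$ is disjoint from $x[w]$, and $\{w\}$ secures $y$ in the dual tree. If
$h(s(x[w]))=1$, then $h(s(\no y))=1$, that is, $h^*(s^*(y))=0$.
Lemma~\ref{l:real} for $f^*$ now gives a minterm $y'\ni w$ of $f^*$ that is
disjoint from $S$. But $y'$ visits $v$, which is an $\land$-node of the dual
tree. So $y'$ meets every child of $v$, and one of these lies in $S$. This is
a contradiction. \qed
\end{proof}

The following lemma is the place where the gates $G_m$ enter.

\begin{lemma}\label{l:unate}
The set $M$ contains an ordered witness for every false monotone candidate.
\end{lemma}

\begin{proof}
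Suppose that it contains none for some false monotone candidate. Take a
witness $\alpha,\beta$, not necessarily in $M$. Passing to the dual if
necessary, assume that $h(s(\alpha))=h(s(\beta))=0$, $f(\alpha)=1$ and
$f(\beta)=0$. Since $\alpha\setminus S\subseteq\beta$, every minterm
$x\subseteq\alpha$ satisfies
\begin{equation}\label{eq:ref}
 x\cap S\ne\emptyset,\qquad h(s(x))=0.
\end{equation}
Among all minterms satisfying \eqref{eq:ref}, choose $x$ with the fewest bad
nodes. Let $v_1,\dots,v_m$ be those of its bad nodes that have no bad node
below them. They are pairwise disjoint. We have $m\ge1$, since otherwise one
leaf of $x\cap S$ would secure $x$, contrary to Lemma~\ref{l:real}.

For each $j$, fix a leaf $w_j\in x\cap v_j$. Fix also a module $R_j$ of the
candidate that has top $v_j$ and contains an early child of $v_j$. To
\df{switch} a minterm at $v_j$ is to choose this early child at $v_j$ and
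continue below it arbitrarily. No top lies in the subtree of this child, so
switching creates no bad nodes. Let $x^I$ be $x$ switched at all $v_j$ with
$j\in I$. By the choice of $x$,
\begin{equation}\label{eq:sw}
 h(s(x^I))=1\qquad\text{for all nonempty }I\subseteq\{1,\dots,m\}.
\end{equation}

Suppose first that $m=1$. Then $\{w_1\}$ secures $x$. Take the minterm $x'$
given by Lemma~\ref{l:real} and switch it at $v_1$. The result $x''$ meets
$R_1$ and no other module of the candidate. All its bad nodes are ancestors of
$v_1$, so a leaf of $x''\cap R_1$ secures it. By Lemma~\ref{l:real},
$h(s(x''))=1$. Thus one input alone makes the monotone gate $h$ true. Such a
gate cannot be prime, so it is the binary disjunction. This contradicts
\eqref{eq:ref}.

Now let $m\ge2$. For $i\ne j$ we have $v_i\subseteq x[w_j]$, and hence
$x^{\{i\}}\setminus\{w_j\}\subseteq x[w_j]$. If $w_j\notin S$, then
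\eqref{eq:sw} would give $h(s(x[w_j]))=1$, contrary to Lemma~\ref{l:dual}. So
$w_j$ belongs to a module $Q_j$ of the candidate. The set $\{w_1,\dots,w_m\}$
meets $S$ and every bad node of $x$. By Lemma~\ref{l:real} it does not secure
$x$, and therefore $m>k$.

We have $Q_j\ne R_j$, since otherwise switching at $v_j$ would not change
$s(x)$. Hence $Q_j\subseteq v_j$, and the $2m$ modules $Q_j,R_j$ are distinct.
Denote the corresponding inputs of $h$ by $a_j,r_j$. On $x$ we have $a_j=1$
and $r_j=0$ for all $j$. Fix all other inputs of $h$ to their values on $x$.
The resulting monotone projection $h'$ has three properties.
\begin{itemize}
\item It vanishes when all $a_j=1$ and all $r_j=0$, by \eqref{eq:ref}.
\item It vanishes when $a_j=r_j=0$ for some $j$. Indeed, the input of $h$ is
then at most $s(x[w_j])$, and Lemma~\ref{l:dual} applies.
\item It equals $1$ on every other input. Indeed, the input of $h$ is then at
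least $s(x^I)$ for $I=\{j:r_j=1\}\neq\emptyset$, and \eqref{eq:sw} applies.
\end{itemize}
So $h'=G_m$. Since $B$ is closed under projections, $m\le\kappa(B)=k$, a
contradiction. \qed
\end{proof}

\section{Auxiliary Lemmas: Fractional Exponents}\label{s:frac}

Let $J,K,L,P$ be positive integers, and put
\begin{equation}\label{eq:par}
 d=J+P+L+2,\qquad e=J+K+\frac{PL}{K+L}.
\end{equation}
Throughout this section we assume that $K\ge3d+6$. Our gate has the inputs
$a=(a_1,\dots,a_K)$ and $d$ further inputs
\[
 y=(z_1,\dots,z_J,\ b_1,\dots,b_P,\ c,\ m_0,m_1,\dots,m_L).
\]
Write $\mu=m_1\land\dots\land m_L$, and define
\begin{align*}
 \varphi&=\bigvee z_j\ \lor\ \neg\Bigl(\bigvee b_j\lor c\lor
   \neg\bigl(\bigvee a_i\lor m_0\lor\dots\lor m_L\bigr)\Bigr),\\
 \Delta&=\bigwedge z_j\land\bigwedge b_j\land\bigwedge a_i\land
   \bigl((\no\mu\land\no c)\lor(\mu\land\no{m_0})\bigr),\\
 H&=\varphi\land\no\Delta .
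\end{align*}
Let $B=\langle H\rangle$.

To tell $H$ from $\varphi$, a test must make $\Delta$ true, and there are two
ways to do so. Suppose that $m_1,\dots,m_L$ are disjunctions of unknown sets
of variables. Small sets are easy to miss, which favours the first way. Large
sets are easy to hit, which favours the second. The worst size is a fractional
power of $n$.

\begin{lemma}\label{l:low}
$T_B(n)=\Om(n^e)$.
\end{lemma}

\begin{proof}
Split the variables into sets $X,Y,Z$ of sizes differing by at most one, and
take
\[
 f=\bigvee Z\lor\neg\Bigl(\bigvee Y\lor\neg\bigvee X\Bigr).
\]
Put $\varepsilon=n^{-P/(K+L)}$, and let $n$ be so large that
$2L\varepsilon\le1$.

Choose uniformly and independently $J$ distinct variables $z_j\in Z$, $P$
distinct variables $b_j\in Y$, and $K$ distinct variables $a_i\in X$. Let $c$
be the disjunction of the rest of $Y$. Colour the rest of $X$ independently,
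using each of the colours $1,\dots,L$ with probability $\varepsilon$ and the
colour $0$ otherwise. Let $m_j$ be the disjunction of the variables of colour
$j$, an empty disjunction being $0$. Let $g$ be the disjunction of $H(a,y)$
and the unused variables of $Z$. This is always an alternative to $f$: the two
differ on the vector whose ones are the chosen $z_j$, $b_j$ and $a_i$.

Fix a vector, and let $w$ be its number of ones in $X$. It distinguishes $g$
from $f$ only if $\Delta=1$ and its ones in $Z$ are exactly the $z_j$. The
latter event has probability $O(n^{-J})$. All $a_i$ equal $1$ with probability
$O\bigl(\binom wK n^{-K}\bigr)$. Condition on these two events, assuming
$w\ge K$.

The event that $\mu=c=0$ and all $b_j=1$ has conditional probability
$O\bigl(n^{-P}(1-\varepsilon)^{w-K}\bigr)$. Here
$\binom wK(1-\varepsilon)^{w-K}\le\varepsilon^{-K}$, because a binomial
probability is at most $1$.

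The event that $\mu=1$ and $m_0=0$ requires $w\ge K+L$ and has conditional
probability at most $(L\varepsilon)^{w-K}$. Here
$\binom wK(L\varepsilon)^{w-K}\le2^K(2L\varepsilon)^{w-K}=O(\varepsilon^L)$.

Altogether, the vector distinguishes $g$ from $f$ with probability
\[
 O\bigl(n^{-J-K}(n^{-P}\varepsilon^{-K}+\varepsilon^L)\bigr)=O(n^{-e}).
\]
A checking test distinguishes them with probability $1$, so it has $\Om(n^e)$
vectors. \qed
\end{proof}

The upper bound must cover all targets over $B$, including those that use $H$
and its projections. We begin by listing the gates. Call a projection of $H$
\df{large} if it is obtained by setting a subset of $\{c,m_0,\dots,m_L\}$,
possibly empty, to $0$. A large projection depends on all its remaining
inputs.

\begin{lemma}\label{l:gates}
Every gate of $B$ has arity at most $d+1$ or is similar to a large projection.
\end{lemma}

\begin{proof}
If some $z_j$, $b_j$ or $a_i$ is set to $0$, then $H=\varphi$, and the free
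$a_i$ enter only through their disjunction. If any input is set to $1$, then
$\varphi$ no longer depends on $a$, and the free $a_i$ enter only through
their conjunction. In both cases a prime projection has at most one relevant
$a_i$. \qed
\end{proof}

Now fix an arbitrary target $f$ over $B$ that depends on all of its $n$
variables. A candidate is \df{large} if its gate is a large projection.
Negations of inputs can be absorbed into the inner functions, and a negation
of the output does not affect witnesses. So it suffices to consider large
candidates and candidates of arity at most $d+1$.

For a large candidate, we name each module after the input it feeds, and
regard absent inputs as $0$. The candidate is \df{tame} if $\varphi(s)$ is an
inner function of $f$.

\begin{lemma}\label{l:wild}
There is a set of $O(n^K)$ vectors that contains a sensitive pair for every
variable, a witness for every false candidate of arity at most $d+1$, and a
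witness for every false large candidate that is not tame.
\end{lemma}

\begin{proof}
Start with the set $M_{d+2}$ of Lemma~\ref{l:sim}. Add every vector obtained
from one of its members by choosing an $\lor$-node and overwriting all but at
most $d$ of its children with their standard $1$-assignments. The resulting
set $M'$ has size $O(n^{2d+5}\cdot n^{d+1})=O(n^K)$.

Simulating one variable gives a sensitive pair. Simulating all modules of a
false candidate of arity at most $d+1$ gives a witness. It remains to consider
a false large candidate, with gate $h$ and quotient $F(a,y,\gamma)$, that has
no witness in $M'$. We prove that it is tame.

\smallskip\noindent\emph{Step 1: four classes.}
Partition the inputs of $h$ into the following classes:
\begin{itemize}
\item $\cT$, the inputs with $h=1$;
\item $\cO$, the all-zero input;
\item $\cE$, the inputs with all $z_j=0$ and with $c=1$ or some $b_j=1$;
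\item $\cD$, the inputs with $\Delta=1$.
\end{itemize}
We claim that in each context $F$ is constant on each class.

Let $U$ be a set of at most $d+2$ inputs of $h$. If two assignments to $U$
give the same projection of $h$, then they give the same projection of $F$.
Otherwise we could simulate the modules in $U$, counting the other modules as
part of the context, and obtain a witness in $M'$.

Any two points of $\cD$ differ only in $y$, and both values of $y$ turn $h$
into $\neg\bigwedge a_i$. This proves the claim for $\cD$. For every point of
$\cT$ or $\cE$, there is an $i$ such that the values of $y$ and $a_i$ already
make $h$ constant. Take two points of the same one of these classes, with
indices $i$ and $i'$. Change the first point on $y,a_i,a_{i'}$ to agree with
the second. Then change each remaining $a_j$ in turn, taking $U$ to consist of
$y,a_{i'},a_j$. No step changes $F$, and the claim follows.

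Let $V(\gamma)\subseteq\{\cO,\cE,\cD\}$ be the set of classes on which
$F(\cdot,\gamma)$ differs from its value on $\cT$. The class of $(a,y)$
depends on $a$ in only two situations. If $y=0$, it is $\cO$ for $a=0$ and
$\cT$ otherwise. If $y$ comes from a point of $\cD$, it is $\cD$ when all
$a_i=1$ and $\cT$ otherwise.

\smallskip\noindent\emph{Step 2: every nonempty $V(\gamma)$ contains $\cE$.}
Suppose that $\cO\in V(\gamma)$ and $\cE\notin V(\gamma)$. Extend $\gamma$ so
that $a_2=\dots=a_K=0$, and simulate $a_1$ and $y$. In the new context $F$
still depends on $a_1$ at $y=0$. By Step~1, this forces $a_2=\dots=a_K=0$ in
the new context as well. So $M'$ contains vectors of the classes $\cO$ and
$\cE$ that agree outside $S$ and give different values to $f$. They form a
witness, a contradiction. If $\cD\in V(\gamma)$ and $\cE\notin V(\gamma)$,
argue in the same way with $a_2=\dots=a_K=1$ and a value of $y$ taken from
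$\cD$.

\smallskip\noindent\emph{Step 3: $\cO$ and $\cD$ do not both occur in
$\bigcup_\gamma V(\gamma)$.}
Suppose that they do. By Step~1, $F$ is symmetric in $a_1,\dots,a_K$. Let $v$
be the parent of $a_i$ in the tree of $F$. If $a_j\notin v$, then exchanging
$a_i$ and $a_j$ turns $v$ into a module that meets $v$ but neither contains it
nor is contained in it. This is impossible. Since $i$ and $j$ were arbitrary,
all $a_i$ have the same parent.

The assignments $00$, $01$, $11$ to $(a_1,a_2)$ give three different
projections of $F$. Indeed, the occurrence of $\cO$ separates the first from
the other two, and the occurrence of $\cD$ separates the second from the
third. So $\{a_1,a_2\}$ is not a module, and the common parent is prime. By
Proposition~\ref{p:tree}, the modules $a_i$ are then children of one prime
node of the tree of $f$. Lemma~\ref{l:sim} simulates all modules of the
candidate at once and gives a witness in $M'$, a contradiction.

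\smallskip\noindent\emph{Step 4: $\cD$ does not occur.}
Suppose that $\cD\in V(\gamma_0)$. By Step~3, $\cO$ never occurs, so $F$
depends on $a$ only through $\bigvee\no{a_i}$. Hence the tree of $f$ has an
$\lor$-node $v$ such that each $\no{a_i}$ is the disjunction of some children
of $v$. By Step~2, $V(\gamma_0)=\{\cE,\cD\}$. So $F(\cdot,\gamma_0)$ equals,
up to negation,
\begin{equation}\label{eq:mirror}
 \Bigl(\bigvee z_j\lor\neg\bigl(\bigvee b_j\lor c\bigr)\Bigr)\land\no\Delta .
\end{equation}

No module $\eta$ from $y$ is a union of children of $v$. If it were, then
$a_1=0$ would make $\eta$ irrelevant, and one value of $\eta$ would make $a_1$
irrelevant. In \eqref{eq:mirror}, the first property fails for $z_j$, $b_j$
and $c$. The second fails for $m_j$, since for either value of $m_j$ the last
factor of $\Delta$ is true when $c$ and the other $m_i$ are $0$. Thus each
module from $y$ is disjoint from $v$ or lies inside one child of $v$.

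Let $C$ be the union of the children of $v$ that contain no module from $y$.
It omits at most $d$ children and contains all modules $a_i$. It is a module,
with the disjunction $s_C$ of these children as its inner function. In the
context $\gamma_0$ with $a=0$ we have $s_C=1$. Moreover, $f$ changes there
when $y=0$ is replaced by the value of $y$ whose only one is $b_1$.

Simulate $C$ and $y$. We get two vectors of $M_{d+2}$ with a common context,
with $s_C=1$, with these two values of $y$, and with different values of $f$.
In both, overwrite all children forming $C$ with their standard
$1$-assignments. This does not change $f$, and it makes $a=0$. The new vectors
belong to $M'$, agree outside $S$, and are of the classes $\cO$ and $\cE$.
They form a witness, a contradiction.

\smallskip\noindent\emph{Step 5: conclusion.}
Since $\cD$ never occurs, the union of the modules $a_i$ is a module with
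inner function $\bigvee a_i$. Suppose that $V(\gamma)=\{\cE\}$ for some
$\gamma$. Simulating this module and $y$ then gives a witness of the classes
$\cO$ and $\cE$ in $M'$. So every $V(\gamma)$ is empty or equals
$\{\cO,\cE\}$. As $\cO\cup\cE$ is the set of zeros of $\varphi$, the candidate
is tame. \qed
\end{proof}

\begin{lemma}\label{l:tame}
There is a set of $O(n^e)$ vectors that contains a witness for every tame
candidate.
\end{lemma}

\begin{proof}
For a tame candidate, Proposition~\ref{p:tree} and the formula for $\varphi$
give three $\lor$-nodes $v_X,v_Y,v_Z$ in the tree of $f$. Each of the first
two is a child of the next, along a negated edge. Let $X$ be the set of
children of $v_X$. Let $Y$ be the set of children of $v_Y$ other than $v_X$,
and $Z$ the set of children of $v_Z$ other than $v_Y$. The modules $a_i,m_j$
partition $X$, the modules $b_j,c$ partition $Y$, and the modules $z_j$ are
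disjoint subsets of $Z$. Each inner function is the disjunction of the
corresponding children.

For every triple of nodes of this shape, fix an assignment outside $v_Z$ under
which $f$ depends on the value of $v_Z$. Cut $X$ into
$\lceil|X|/\lambda\rceil$ \df{blocks} of size at most
$\lambda=\lceil n^{P/(K+L)}\rceil$. Subsets $X'\subseteq X$, $Y'\subseteq Y$,
$Z'\subseteq Z$ now specify a vector: their members get the standard
$1$-assignments, and the other members of $X,Y,Z$ get the standard
$0$-assignments. Take all such vectors with $|Z'|\le J$ that are of one of two
types:
\begin{enumerate}
\item[(I)] $|Y'|=P$, and $X'$ is a union of at most $K$ blocks;
\item[(II)] $Y'=Y$, and $X'$ consists of $K$ children together with $L$
further children from the blocks containing those $K$.
\end{enumerate}
A triple is determined by $v_X$, and the sizes $|X|$ sum to at most $2n$.
Also $(n/\lambda)^K=\Om(n)$, since $P\le K/3$. So the number of vectors is
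\[
 O\bigl(n^{J+P}(n+(n/\lambda)^K)+n^{J+K}\lambda^L\bigr)=O(n^e).
\]

Given a tame candidate, pick one child from each of the modules $z_j$, $b_j$
and $a_i$. Let $Z'$ consist of the children picked from the $z_j$. Let $W$ be
the union of the blocks containing the children picked from the $a_i$.

Suppose that one of $m_1,\dots,m_L$ is absent or disjoint from $W$. Take the
vector of type~(I) in which $X'=W$ and $Y'$ consists of the children picked
from the $b_j$. On it, $\mu=c=0$. Otherwise take the vector of type~(II) in
which $X'$ consists of the children picked from the $a_i$ and one child of $W$
from each of $m_1,\dots,m_L$. On it, $\mu=1$ and $m_0=0$.

In both cases $\Delta=1$, so the gate of the candidate outputs $0$, while the
disjunction at $v_Z$ is true. Now replace $Z'$ by the empty set. This changes
the vector only inside $S$. Since $Y'\ne\emptyset$, the gate still outputs $0$
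and the disjunction at $v_Z$ becomes false. The two vectors form a witness.
\qed
\end{proof}

\section{Main Theorems}

Recall that all bases are finite, contain $0,1,\land,\lor,\neg$, and are
closed under projections.

\begin{theorem}\label{t:unate}
Let $B$ be a unate basis and $k=\kappa(B)$. Then $T_B(n)=\Om(n^k)$ and
$T_B(n)=O(n^k\log n)$. Moreover, for every $k\ge1$ there is a unate basis $B$
with $\kappa(B)=k$ and $T_B(n)=\Th(n^k\log n)$.
\end{theorem}

\begin{proof}
Every target over a unate basis is unate, and negating variables preserves the
class of read-once functions. So we may assume that the target is monotone.
Add a sensitive pair for every variable to the set $M$ of
Section~\ref{s:unate}. By Lemmas~\ref{l:wit}(b) and~\ref{l:unate}, the result
is a checking test, and its size is $O(n^k\log n)$.

For the lower bound, split the variables into nearly equal sets
$X_1,\dots,X_k$ and take $f=\bigwedge_i\bigvee X_i$. Choose $a_i\in X_i$, and
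let $r_i$ be the disjunction of the rest of $X_i$. The function~\eqref{eq:G}
is read-once over $B$; for $k=1$ it is simply $r_1$. It differs from $f$ only
on the vector $\{a_1,\dots,a_k\}$. A test must contain all $\Om(n^k)$ of these
vectors. This argument does not use unateness.

For the last statement, let $G_k^+$ be the conjunction of the \df{short}
clauses
\[
 a_i\lor r_i\quad(1\le i\le k),\qquad
 p_j\lor q_j,\quad p_j\lor q_j'\quad(j=1,2)
\]
and the \df{long} clause
$r_1\lor\dots\lor r_k\lor q_1\lor q_1'\lor q_2\lor q_2'$. Put
$B=\langle G_k^+\rangle$. Setting $p_j=1$ and $q_j=q_j'=0$ gives $G_k$, so
$\kappa(B)\ge k$.

Conversely, suppose that a projection of $G_k^+$ is similar to $G_m$, where
$m\ge2$. Being monotone, it is $G_m$ or $G_m^*$ up to renaming. For $m\ge3$,
the function $G_m^*$ has $2^m-1$ minimal clauses of size $m$, whereas the
projection has at most one of size above two. Also, $G_2^*$ is $G_2$ up to
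renaming. So the projection is $G_m$.

No surviving clause can have fewer than two variables. Hence the surviving
short clauses are intact, and all surviving clauses are minimal. In $G_m$, one
clause meets the $m$ others, which are pairwise disjoint and cover its
variables. This clause must be the remainder of the long clause, since a short
clause cannot meet two other surviving clauses that are disjoint. If the
remainder contained $q_j$, then $p_j\lor q_j$ would survive. The variable
$q_j'$ could then be set neither to $0$ nor to $1$. So $p_j\lor q_j'$ would
survive too, and would meet $p_j\lor q_j$, which is impossible. The same
argument excludes $q_j'$. Thus $m\le k$, and $\kappa(B)=k$.

Now take disjoint sets $X_i$ of size $\Th(n)$, a number $N=\Th(n)$, and the
$n$-variable target
\[
 f=\bigwedge_{i=1}^k\bigvee X_i\ \land\
   \bigwedge_{j=1}^N\bigl((u_j\land u_j')\lor(v_j\land v_j')\bigr).
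\]
Choose $a_i$ and $r_i$ as before, and two indices $j\ne t$. The function
\[
 f\land(r_1\lor\dots\lor r_k\lor v_j\lor v_j'\lor u_t\lor u_t')
\]
is an alternative: use $G_k^+$ with $p_1=u_j\land u_j'$ and
$p_2=v_t\land v_t'$. It differs from $f$ only on vectors that have $u_j=1$ and
$u_t=0$ and whose ones in $\bigcup X_i$ are exactly $a_1,\dots,a_k$. So, for
each tuple $(a_1,\dots,a_k)$, the test vectors with this tuple must give
distinct sequences of values to $u_1,\dots,u_N$. There are therefore at least
$\log_2N$ of them, and $T_B(n)=\Om(n^k\log n)$. \qed
\end{proof}

\begin{corollary*}
A unate basis has $T_B(n)=\Om(n^2)$ if it contains a function similar to
$G_2$, and $T_B(n)=O(n\log n)$ otherwise. For each fixed $l\ge2$, the basis of
all threshold functions of arity at most $l$ has $T_B(n)=O(n\log n)$, and the
basis of all unate functions of arity at most $l$ has
$T_B(n)=n^{\lfloor l/2\rfloor+o(1)}$.
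\end{corollary*}

\begin{proof}
For $k\ge2$, the function $G_k$ has $2k$ relevant variables and has $G_2$ as a
projection. The function $G_2$ is not a threshold function, because its true
vectors $\{a_1,r_2\},\{a_2,r_1\}$ have the same sum as its false vectors
$\{a_1,r_1\},\{a_2,r_2\}$. \qed
\end{proof}

\begin{theorem}\label{t:frac}
For all integers $0<p<q$ and $k\ge104q$ there is a Boolean function $H$ such
that the finite basis $B=\langle H\rangle$ satisfies
\[
 T_B(n)=\Th\bigl(n^{k+p/q}\bigr).
\]
\end{theorem}

\begin{proof}
Take the function $H$ of Section~\ref{s:frac} with $K\ge3d+6$. By
Lemmas~\ref{l:wit}(a) and~\ref{l:gates}, the union of the sets from
Lemmas~\ref{l:wild} and~\ref{l:tame} is a checking test for the given target.
Its size is $O(n^K+n^e)=O(n^e)$. Together with Lemma~\ref{l:low}, this gives
$T_B(n)=\Th(n^e)$.

It remains to choose the parameters. Write $k+4=4q\tau+J$ with
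$1\le J\le4q$. Then $\tau\ge26$. Put $L=4$, $P=p\tau$ and $K=4q\tau-4$. By
\eqref{eq:par}, $e=k+p/q$. Finally, since $q\ge2$,
\[
 K-(3d+6)=(4q-3p)\tau-3J-28\ge26q-12q-28\ge0,
\]
as required. \qed
\end{proof}

\section{Discussion}

The bound $104q$ was chosen for convenience. The parameters $J=L=P=1$ and
$K=21$ already give a gate of $26$ variables whose basis has Shannon function
$\Th(n^{22+1/22})$.

The two theorems show two different sources of long tests. Over a unate basis,
the exponent is accounted for by alternatives that differ from the target on
one vector. The hardest target is then, up to a logarithmic factor, a
conjunction of $\kappa(B)$ disjunctions. Over the bases of
Theorem~\ref{t:frac}, each of the hard alternatives can be exposed in two
ways, and the exponent is the point where their costs balance.

Several questions remain open. For a given unate basis, Theorem~\ref{t:unate}
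leaves a logarithmic gap. We do not know whether $n^k$ and $n^k\log n$ are the
only possible orders, nor exactly which bases need the logarithm. For general
finite bases, we do not know whether $\log T_B(n)/\log n$ always converges, or
whether its limit must be rational. It would also be of interest to decide
whether a test exponent can lie strictly between $1$ and $2$.

\end{document}
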